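# Two Cycles Suffice: A Short Proof of Invariant Recovery for Semi-Simplicial Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Semi-Simplicial Neural Networks (SSNs) pass messages between the ordered cliques of a digraph. Lecha et al. (2026) proved that SSNs recover six families of invariants of brain activity, and that they recover strictly more invariants than three standard architectures. Their separation uses two different arguments and four pairs of examples. We replace these with one induction on one pair: a directed 8-cycle and two directed 4-cycles. The proof needs no Weisfeiler–Leman theory and no enumeration of cliques. It shows that a single invariant escapes all three architectures, and it also yields the two expressivity theorems of the same paper.

## 1 Introduction

A graph neural network can compute only what its messages reveal. Message Passing Neural Networks (MPNNs; Gilmer et al., 2017) see undirected neighborhoods. Directed GNNs (Dir-GNNs; Rossi et al., 2024) separate incoming from outgoing arcs. Message Passing Simplicial Networks (MPSNNs; Bodnar et al., 2021) see unordered simplices. We call these three models the *baselines*.

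Descriptors of neuronal activity depend on both direction and higher-order structure (Reimann et al., 2017; Conceição et al., 2022). Lecha et al. (2026) introduced SSNs to capture both. Their Theorem 4 states that SSNs recover six families of such descriptors, and that the class of invariants recoverable by SSNs strictly exceeds that of each baseline.

Most of their proof concerns the strictness. Three pairs of examples show what is lost by forgetting direction. A fourth pair, on seven vertices each, shows that graph models miss triangles. Their expressivity results (Theorems 1 and 2 there) additionally use five lemmas on Weisfeiler–Leman refinement and a theorem of Lecha et al. (2025).

However, the three baselines share one weakness, so they need not be treated separately. None of them can tell whether two walks of length two end at the same vertex. A composite relation can, because it lists each endpoint once.

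**Contribution.**

***C1.*** We prove the invariant recovery theorem with one pair of examples and one induction (Theorem 2). The same pair gives both expressivity theorems (Theorem 1).

***C2.*** We prove that SSNs simulate the baselines even when several simplices share a vertex set (Proposition 1). Thus "strictly exceeds" holds for arbitrary invariants as well as within the six families.

***C3.*** As a complement, we determine which one-hop invariants each baseline recovers (Proposition 2). This is not needed for Theorem 2.

Our computation of the invariants follows Lecha et al. (2026), and the simplification lies in the separation. The undirected version of our pair appears in Garg et al. (2020). Appendix B discusses these and other sources.

## 2 Preliminaries

**Directed Simplicial Complexes.** A directed simplicial complex $\mathcal K$ is a finite set of nonempty tuples of distinct vertices, closed under passing to nonempty subtuples. An $n$-simplex has $n+1$ entries, and the face map $d_i$ deletes entry $i$. The *symmetrization* $\pi\mathcal K$ replaces each tuple $\sigma$ by its vertex set $\pi\sigma$. We fix an arbitrary bound $N\ge2$ on the dimension. Our networks may depend on $N$, but not otherwise on the input complex.

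**Directed Flag Complexes.** Digraphs are finite and loopless, and may have reciprocal arcs. The directed flag complex of a digraph consists of the tuples $(v_0,\dots,v_n)$, $n\le N$, with an arc $v_a\to v_b$ whenever $a<b$. For large $N$ this is the full directed flag complex.

**Face Map Relations.** For a relation $R$, put $R(\sigma)=\{\tau:(\sigma,\tau)\in R\}$. We write $R^\top$ for the converse, $RR'$ for "first $R$, then $R'$", and $R^k$ for the $k$-fold composite. Let
$$F_{n,i}=\{(\sigma,d_i\sigma):\dim\sigma=n\}\qquad(n\ge1,\ 0\le i\le n).$$
The algebra $\mathcal R_d$ contains these relations and $\mathrm{id}$, and is closed under union, intersection, composition and converse. It therefore contains the following relations, where $D_n=\bigcup_iF_{n,i}$.

| Relation | Related simplices |
|---|---|
| $R_{\rm out}=F_{1,1}^\top F_{1,0}$ | out-neighbors of a vertex |
| $R_{\rm in}=R_{\rm out}^\top$ | in-neighbors |
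| $R_{\rm sym}=R_{\rm in}\cup R_{\rm out}$ | all neighbors |
| $R_{\rm rc}=R_{\rm in}\cap R_{\rm out}$ | reciprocal neighbors |
| $D=\bigcup_nD_n$ and $D^\top$ | facets and cofacets |
| $C=(D_2D_1)^\top$ | 2-simplices containing a vertex |
| $L_{n,i,j}=F_{n,i}F_{n,j}^\top$ | $n$-simplices $\tau$ with $d_j\tau=d_i\sigma$ |

## 3 Semi-Simplicial Neural Networks

**Message Passing.** Given relations $R_1,\dots,R_r$ and binary input vectors $h^0(\sigma)$, a layer computes
$$h^{l+1}(\sigma)=U_l\bigl(h^l(\sigma),M_{R_1}(\sigma),\dots,M_{R_r}(\sigma)\bigr),\qquad M_R(\sigma)=\{\!\{h^l(\tau):\tau\in R(\sigma)\}\!\}.\tag{1}$$
Double braces denote multisets. The function $U_l$ is arbitrary and may depend on $\dim\sigma$. After the last layer, a *readout* applies a function to the multisets of features of the different dimensions. Only countably many features occur, so they can be coded by real numbers.

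An **SSN** is such a network on $\mathcal K$ with relations from $\mathcal R_d$. This is the message-passing case of Equation (1) in Lecha et al. (2026). Since $U_l$ is arbitrary, our impossibility results cover every choice of aggregator.

**Baselines.** These also have the form (1):

- An MPNN runs on the vertices with $R_{\rm sym}$.
- A Dir-GNN runs on the vertices with $R_{\rm in}$ and $R_{\rm out}$.
- An MPSNN runs on $\pi\mathcal K$ with its facet and cofacet relations, again written $D$ and $D^\top$.

MPSNNs also send messages between simplices that share a facet or cofacet $\kappa$. These can be relayed in two rounds along $D$ and $D^\top$. First, $\kappa$ records its own feature and those of its facets and cofacets. Then $\sigma$ reads each such record and discards its own contribution. So the description above loses nothing (cf. Vialle et al., 2026).

### 3.1 Theoretical properties of SSNs

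**Generality.** An SSN sees the ordered simplices, while an MPSNN sees only their vertex sets. The former can nevertheless imitate the latter.

**Proposition 1.** *For every baseline network there is an SSN with the same output on every input.*

**Expressivity.** Let $\Gamma$ be the directed 8-cycle, and let $\Gamma'$ be the disjoint union of two directed 4-cycles. Give every simplex of their flag complexes the all-ones feature.

**Theorem 1.** *No baseline distinguishes $\Gamma$ from $\Gamma'$, but a one-layer SSN does. Hence SSNs are strictly more expressive than Dir-GNNs on digraphs, and than MPSNNs on directed simplicial complexes.*

Both statements are proved in Appendix C.

## 4 Topological Invariants of Brain Dynamics

**Dynamical Activity Complexes.** Let $B:V\to\{0,1\}^T$ record when the vertices of a digraph are active. The Dynamical Activity Complex (DAC) is the directed flag complex with features
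$$x_\sigma=\min_{v\in\sigma}B(v),$$
taken coordinatewise. These features depend only on $\pi\sigma$, so they are also defined on $\pi\mathcal K$. Let $X$ be the matrix with rows $x_\sigma$.

**Relevant Invariants.** The vector
$$[R](\sigma)=\sum_{\tau\in R(\sigma)}x_\tau$$
counts the active $R$-neighbors of $\sigma$ at each time. Following Appendix G.3 of Lecha et al. (2026), the family $\mathcal T$ consists of the following, for all $k\ge1$, $1\le n\le N$ and $i\ne j$:
$$\operatorname{size}_k=[R_{\rm sym}^k],\qquad \operatorname{rc}_k=[R_{\rm rc}^k],\qquad \operatorname{td}=[C],\qquad \operatorname{dir}_k=[R_{\rm in}^k]-[R_{\rm out}^k],$$
$$\operatorname{hodir}_{n,i,j,k}=[L_{n,i,j}^k]-[L_{n,j,i}^k],\qquad \operatorname{ec}=\sum_\sigma(-1)^{\dim\sigma}x_\sigma .$$
The printed formula for hodir there has $(i,j)$ in both terms, and we read the second as $(j,i)$.

The first five quantities are local. The corresponding invariant of the DAC is the multiset of values over the vertices, or over the $n$-simplices for hodir. Every permutation-invariant aggregate is a function of this multiset. A model *recovers* an invariant if some network of that model outputs it on every DAC.

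**Theorem 2 (Invariant recovery).** *For every $f\in\mathcal T$ there are a set $\mathcal R_f\subset\mathcal R_d$ of at most two relations and a one-layer SSN such that*
$$\operatorname{SSN}(X,\mathcal R_f)=f(\mathcal K)$$
*on every DAC. Moreover, the class of invariants recoverable by SSNs strictly contains the class recoverable by each baseline. The single invariant $\operatorname{size}_2\in\mathcal T$ lies outside all three baseline classes.*

**One-Hop Invariants.** The separation persists if $\mathcal T$ is restricted to $k=1$.

**Proposition 2.** *For $k=1$, and with $(n,i,j)=(2,0,2)$ in the hodir column, recoverability is given by Table 1.*

| Model | size | dir | hodir | rc | td | ec |
|---|---|---|---|---|---|---|
| MPNN | ✓ | ✗ | ✗ | ✗ | ✗ | ✗ |
| Dir-GNN | ✗ | ✓ | ✗ | ✗ | ✗ | ✗ |
| MPSNN | ✓ | ✗ | ✗ | ✗ | ✗ | ✗ |
| SSN | ✓ | ✓ | ✓ | ✓ | ✓ | ✓ |

*Table 1: Recovery of one-hop invariants on all DACs.*

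This table contains every negative entry of Table 1 in Lecha et al. (2026), and four more. That paper credits Dir-GNNs with size and rc, and MPSNNs with td and ec. These four entries fail once reciprocal arcs are allowed, but their Theorem 4 does not depend on them.

The proofs are in Appendix D.

## 5 Conclusion

Each invariant in $\mathcal T$ is obtained from at most two neighborhood sums, so one SSN layer computes it. One of these invariants separates an 8-cycle from two 4-cycles, which no baseline can do. These two facts give the recovery of $\mathcal T$ and the strict separation from all three baselines.

## References

- D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.
- C. Bodnar, F. Frasca, Y. G. Wang, N. Otter, G. Montúfar, P. Liò, M. Bronstein. Weisfeiler and Lehman go topological: Message passing simplicial networks. *ICML*, 2021.
- P. Conceição, D. Govc, J. Lazovskis, R. Levi, H. Riihimäki, J. P. Smith. An application of neighbourhoods in digraphs to the classification of binary dynamics. *Network Neuroscience* 6(2), 2022.
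- Y. Eitan, Y. Gelberg, G. Bar-Shalom, F. Frasca, M. Bronstein, H. Maron. Topological blindspots: Understanding and extending topological deep learning through the lens of expressivity. *ICLR*, 2025.
- J. Feng, Y. Chen, F. Li, A. Sarkar, M. Zhang. How powerful are $K$-hop message passing graph neural networks. *NeurIPS*, 2022.
- V. K. Garg, S. Jegelka, T. Jaakkola. Generalization and representational limits of graph neural networks. *ICML*, 2020.
- J. Gilmer, S. S. Schoenholz, P. F. Riley, O. Vinyals, G. E. Dahl. Neural message passing for quantum chemistry. *ICML*, 2017.
- M. Lecha, A. Cavallo, F. Dominici, E. Isufi, C. Battiloro. Higher-order topological directionality and directed simplicial neural networks. *ICASSP*, 2025.
- M. Lecha, A. Cavallo, F. Dominici, R. Levi, A. Del Bue, E. Isufi, P. Morerio, C. Battiloro. Directed semi-simplicial learning with applications to brain activity decoding. *ICLR*, 2026. arXiv:2505.17939.
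- G. Nikolentzos, G. Dasoulas, M. Vazirgiannis. $k$-hop graph neural networks. *Neural Networks* 130, 2020.
- M. W. Reimann et al. Cliques of neurons bound into cavities provide a missing link between structure and function. *Frontiers in Computational Neuroscience* 11, 2017.
- E. Rossi, B. Charpentier, F. Di Giovanni, F. Frasca, S. Günnemann, M. Bronstein. Edge directionality improves learning on heterophilic graphs. *Learning on Graphs*, PMLR 231, 2024.
- A. Vialle, A. Einizade, F. D. Malliaros, J. H. Giraldo. Scaling higher-order graph learning with maximal clique complexes. arXiv:2605.31373, 2026.

## A Limitations & Future Directions

Like the theorems they reprove, our statements assert the existence of networks and say nothing about training. The cycles are separated by a composite relation, which is not among those used in the experiments of Lecha et al. (2026). Separations caused by direction and by triangles are supplied by Proposition 2. It would be useful to know how many relations a single SSN needs to recover $\mathcal T$ up to a given number of hops.

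## B Related Works

**Directed Topological Models.** SSNs, DACs and the recovery theorem are due to Lecha et al. (2026), building on Lecha et al. (2025). We know of no other proof of that theorem. We keep their observation that multiplying $X$ by a relation matrix counts active neighbors. They compare SSNs with MPSNNs by ordering the vertices of an undirected complex. Proposition 1 instead works on the given directed complex.

**Limits of Local Computation.** Indistinguishability through covering graphs goes back to Angluin (1980), and Eitan et al. (2025) developed it for higher-order message passing. Garg et al. (2020) used an 8-cycle and two 4-cycles to show that local GNNs cannot compute girth or diameter. Nikolentzos et al. (2020) and Feng et al. (2022) showed that multi-hop neighborhoods add power, the latter by counting second neighbors in regular graphs. Our step is to notice that this count belongs to $\mathcal T$, and that one directed pair handles all three baselines. The reduction to facet and cofacet messages appears, for color refinement, as Theorem 2 of Vialle et al. (2026). No result from these papers is assumed below.

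## C Theoretical properties of SSNs

### C.1 Generality

*Proof of Proposition 1.* MPNNs and Dir-GNNs are SSNs that ignore the simplices of positive dimension.

For MPSNNs, let $Q$ relate simplices with the same vertex set. The relation $P_{n,a}$ from an $n$-simplex to its $a$-th vertex is a composite of face relations. Hence
$$Q=\mathrm{id}\ \cup\ \bigcup_{n=1}^N\ \bigcup_{\rho}\ \bigcap_{a=0}^nP_{n,a}P_{n,\rho(a)}^\top\ \in\ \mathcal R_d,$$
where $\rho$ ranges over the permutations of $\{0,\dots,n\}$.

For $s\in\pi\mathcal K$, let $m(s)=|\pi^{-1}(s)|$. One layer along $Q$ gives each $\sigma$ the number $m(\pi\sigma)$ and the input feature of $\pi\sigma$. The latter may be any fixed symmetric function of the features on $Q(\sigma)$.

Suppose inductively that each $\sigma$ holds $(h^l(\pi\sigma),m(\pi\sigma))$, where $h^l$ is the MPSNN feature. The relations $DQ$ and $(DQ)^\top$ link $\sigma$ to all simplices lying over the facets and cofacets of $\pi\sigma$, respectively. So each such neighbor $s$ contributes exactly $m(s)$ copies of $(h^l(s),m(s))$. Divide the multiplicity of each pair $(y,m)$ by $m$, and forget $m$. This recovers the multisets seen by the MPSNN, so the SSN can apply its update. The same division recovers its readout. ∎

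### C.2 Expressivity

*Proof of Theorem 1.* Each of the two flag complexes has eight vertices, eight edges and no other simplices. Symmetrization merges nothing. In both complexes:

- every vertex has one in-neighbor, one out-neighbor, two neighbors and two incident edges;
- every edge has two endpoints and no cofacet.

Thus, for each relation used by a baseline, the number and dimension of the neighbors of $\sigma$ depend only on $\dim\sigma$. Initially all features agree. By induction using (1), at every layer all sixteen vertices carry one common feature, and all sixteen edges carry another. The readout therefore receives the same input for $\Gamma$ and $\Gamma'$.

On the other hand, label each cycle cyclically. Then
$$R_{\rm sym}^2(u)=\{u-2,\ u,\ u+2\},$$
which has three elements modulo 8 and two elements modulo 4. An SSN layer that sums over $R_{\rm sym}^2$ therefore gives 3 at every vertex of $\Gamma$ and 2 at every vertex of $\Gamma'$.

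By Proposition 1, SSNs also distinguish every pair that a baseline distinguishes. ∎

## D Topological Invariants of Brain Dynamics

### D.1 Invariant Recovery

*Proof of Theorem 2.* For $P,P'\in\mathcal R_d$ and $c\in\mathbb R$, one SSN layer computes $[P]-c[P']$. The five local invariants have this form by definition, and the readout collects their values.

For the Euler characteristic, let $J=\bigcup_{n\text{ odd}}F_{n,0}^\top\in\mathcal R_d$. Each odd-dimensional simplex $\tau$ lies in $J(\sigma)$ for exactly one $\sigma$, namely $d_0\tau$. The sum readout therefore gives
$$\sum_\sigma\bigl([\mathrm{id}]-2[J]\bigr)(\sigma)=\sum_\sigma x_\sigma-2\sum_{\dim\tau\text{ odd}}x_\tau=\operatorname{ec}.$$

So SSNs recover all of $\mathcal T$, and by Proposition 1 they recover any other invariant that a baseline does. Finally, make all vertices of $\Gamma$ and $\Gamma'$ active at all times. By Appendix C.2, $\operatorname{size}_2$ equals 3 throughout $\Gamma$ and 2 throughout $\Gamma'$, while every baseline has the same output on both. Hence no baseline recovers $\operatorname{size}_2$, or even its sum, mean or maximum. ∎

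### D.2 One-Hop Invariants

*Proof of Proposition 2.* The SSN row follows from Theorem 2. The other positive entries are sums over the model's own neighborhoods. For MPSNNs, note that two vertices share a cofacet in $\pi\mathcal K$ exactly when they are related by $R_{\rm sym}$.

For the negative entries, let $H$ have vertices $0,1,2$ and all arcs except $2\to0$. Its 2-simplices are $012$, $021$ and $102$, and the only pair in $L_{2,0,2}$ is $(102,021)$. We use three further digraphs:

- $H^+$ has all six arcs on $\{0,1,2\}$. Each of its six 2-simplices $abc$ has exactly one $L_{2,0,2}$-successor, $bca$, and exactly one predecessor.
- $3H$ consists of three disjoint copies of $H$.
- $\widetilde H$ has vertex set $\{0,1,2\}\times\mathbb Z_3$, with arcs $(u,a)\to(v,a+1)$ whenever $u\to v$ in $H$. It has no reciprocal arcs and no 2-simplices, since $2\not\equiv0,1\pmod3$.

With all vertices always active, the following values occur at each time step.

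| | size | dir | hodir | rc | td | ec |
|---|---|---|---|---|---|---|
| $H$ | $2$ | $-1,0,1$ | $-1,0,1$ | $1,2$ | $3$ | $1$ |
| $H^+$ | $2$ | $0$ | $0$ | $2$ | $6$ | $3$ |
| $3H$ | $2$ | $-1,0,1$ | $-1,0,1$ | $1,2$ | $3$ | $3$ |
| $\widetilde H$ | $3,4$ | $-1,0,1$ | none | $0$ | $0$ | $-6$ |

The flag complexes of $H$ and $H^+$ both symmetrize to a solid triangle. MPNNs and MPSNNs therefore receive identical inputs on them. The first two rows give all negative entries for these two models.

Both $3H$ and $\widetilde H$ project three-to-one onto $H$, bijectively on each in-neighborhood and each out-neighborhood. By induction using (1), a Dir-GNN gives every vertex the feature of its image in $H$. Its outputs on $3H$ and $\widetilde H$ therefore agree, and the last two rows give its negative entries. ∎
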